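\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\bigskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf MULTI--LEVEL CONJUGATE GRADIENT ALGORITHMS FOR MOMENT PROBLEMS\\[1mm]
WITH UNKNOWN APPROXIMATION ERRORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multi--level conjugate gradient algorithm of Scherzer and Strohmer for linear
moment problems uses the distances of the unknown solution from a scale of nested
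subspaces. Its stability proof requires the solution to lie in a subspace on which
the problem is well posed. We show that the conjugate gradient method for the normal
equation does not increase the error of its initial guess as long as the residual
stays above the noise level. This leads to a multi--level algorithm which needs
only the noise level and an increasing list of guessed bounds for the distances.
If one guess is correct, the error is within a factor arbitrarily close to $2$ of
the best worst--case error attainable with knowledge of that guess, and the
results approach the solution set in norm as the noise tends to zero. No
invertibility is assumed. Under the original hypotheses no a priori information on
the solution is needed: for small noise the level is found exactly, and the error
is proportional to the noise level. The results are applied to the sampling of
signals of unknown bandwidth.
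\end{abstract}

\section{Introduction}
\label{sec1}

Let $X_0\subset X_1\subset\cdots$ be closed subspaces of a Hilbert space $X$. Our
subject is the recovery of $x_*\in X$ from its moments
\begin{equation}
\label{1.1}
Tx_*=\{\ip{x_*}{g_j}\}_{j\in I}=y ,
\end{equation}
when only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available and it is not
known which level $X_N$ is appropriate. The model case is an irregularly sampled
signal whose bandwidth has to be inferred from the samples.

Scherzer and Strohmer \cite{SS} proposed to apply the conjugate gradient method for
the normal equation (CGNE) on one level after another, each time starting from the
result of the previous level. Level $N$ is left when the residual $r$ satisfies
\begin{equation}
\label{1.2}
\|r\|^2\le 2(1+\eta)(\delta+d_N)\|y^\delta\|,\qquad d_N=\operatorname{dist}(x_*,X_N),
\end{equation}
with a fixed $\eta>0$. Their main result \cite[Theorems 2.6 and 2.7]{SS} is that this
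algorithm is convergent and stable. It rests on three hypotheses:
\begin{enumerate}
\item[(H1)] the numbers $d_N$ are known;
\item[(H2)] $x_*\in X_{N_*}$ for some $N_*$;
\item[(H3)] for noisy data, $T$ is continuously invertible on $X_{N_*}$.
\end{enumerate}
No error estimate is given, and the terminal rule enforces only a residual of order
$\sqrt\delta$. The form of (\ref{1.2}) is due to Hanke's observation \cite{Han97}
that the errors of consecutive CGNE iterates need not decrease under the ordinary
discrepancy principle. In \cite[Section 6]{SS} it is reported, as an experimental
finding without proof, that CGNE nevertheless works well with the rule
$\|r\|\le2(1+\eta)(\delta+d_N)$ designed for the Landweber iteration, and that the
factor $2$ in the Landweber rule appears to be dispensable.

Multi--level schemes of this kind were studied further in
\cite{Sch98,Str00a,RS10,HQS15}. The analysis of de Hoop, Qiu and Scherzer
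\cite{HQS15} covers nonlinear problems in Banach spaces. It concerns steepest
descent, and it uses the approximation errors and the stability constants of all
levels. Strohmer \cite{Str00b} selects the degree of a trigonometric approximation
by solving nested least squares problems exactly. For general operators such least
squares solutions may diverge \cite{Sei80,Kin16}.

We obtain the following results. In all of them $\tau>1$ is arbitrary, $\delta$ is
known, and $\sigma_N$ is the lower bound of $T$ on $X_N$.
\begin{itemize}
\item If upper bounds $\ep_N\ge d_N$ with $\ep_N\to0$ are known, the rule
$\|r\|\le\tau(\delta+\ep_N)$ can be used with CGNE. The errors do not increase from
level to level, and the final error is at most
$(\tau^2+2)\inf_N(\delta+\ep_N)/\sigma_N$ (Theorem \ref{th2.5}). For $\tau<2$ the
last step on each level has to be shortened.
\item The main result, Theorem \ref{th3.5}, replaces (H1)--(H3) by the single
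assumption that some member of a given increasing list of null sequences bounds
$(d_N)$. A modified multi--level CGNE algorithm then approaches the solution set in
norm, and its error is at most $1+\tau^2$ times the best worst--case error of any
method which is told the correct member.
\item Under (H2) and (H3), hypothesis (H1) can simply be omitted. For small $\delta$
the level is identified and the error is at most $(1+\tau^2)\delta/\sigma_{N_*}$.
Under (H2) alone there is still norm convergence to the solution set (Corollary
\ref{co3.6}).
\item If $T$ is injective on $X$, a variant which starts from a regularized solution
on all of $X$ needs none of (H1)--(H3). It converges for every $x_*$, and under
(H2) it finds the level for small $\delta$ (Theorem \ref{th4.2}). Injectivity is
necessary for this (Theorem \ref{th4.3}).
\end{itemize}

The main tool is Proposition \ref{pr2.3}, which compares a CGNE iterate with the
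initial guess instead of with its predecessor. We have not found this estimate in
the literature. The closest results are the stepwise criteria in
\cite{Han97,HKPRT14}, and the representation of the iterates that we use is the one
of \cite{Han97}. Linear interpolation between CGNE iterates is taken from Hucker
and Rei{\ss} \cite{HR24}.

Several other ingredients are known. Bounds for all the $d_N$ define the multi--space
problem of Binev et al.\ \cite{BCD17}, who treat finitely many exact measurements
by alternating projections. That a point which fits both the data and the
bounds is nearly optimal is a standard fact of optimal recovery \cite{MR77,BCD17}.
Testing an increasing family of a priori sets is the method of extending compacts
\cite{DY04}, although our sets need not be compact. The proof of norm convergence
adapts an argument of Hanke, Neubauer and Scherzer \cite{HNS95}. What we add is that
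a multi--level CGNE iteration reaches such a point, recognizes wrong guesses from
its own coefficients, and converges in norm even if every level is ill posed.

Section \ref{sec2} contains the estimate for CGNE and treats known bounds. Section
\ref{sec3} contains the main theorem, and Section \ref{sec4} deals with injective
operators. Moment problems and irregular sampling are discussed in Section
\ref{sec5}.

\section{A multi--level algorithm with the ordinary discrepancy principle}
\label{sec2}

The following assumption is in force throughout the paper. Complex spaces are
regarded as real ones.

\begin{assumption}
\label{ass2.1}
$X$ and $Y$ are Hilbert spaces, and $T:X\to Y$ is linear with $\|T\|\le1$. The closed
subspaces $\{0\}=X_0\subsetneq X_1\subset X_2\subset\cdots$ have dense union in $X$.
Moreover $x_*\in X$, $y=Tx_*$ and $\|y^\delta-y\|\le\delta$.
\end{assumption}

A compatible family of contractions on nested spaces, as in \cite{SS}, defines such
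a $T$ on the closure of the union. Let $P_N$ be the orthogonal projector onto $X_N$
and put $Q_N=I-P_N$, so that $d_N=\|Q_Nx_*\|$. The restriction $T_N$ of $T$ to $X_N$
has the adjoint $T_N^*=P_NT^*$. For $N\ge1$ let
$$
\sigma_N=\inf\{\|Tx\|:x\in X_N,\ \|x\|=1\}\in[0,1].
$$
Quotients with denominator $\sigma_N=0$ are read as $\infty$. Since
$\|y^\delta-TP_Nx_*\|\le\delta+d_N$, we have
\begin{equation}
\label{2.1}
\|x-x_*\|\le d_N+\frac{\|y^\delta-Tx\|+\delta+d_N}{\sigma_N}\qquad(x\in X_N).
\end{equation}

CGNE at level $N$ with initial guess $z\in X_N$ starts from $x_0=z$ and
$r_0=w_0=y^\delta-Tz$. As long as $T_N^*r_k\neq0$ it computes
$$
\fbox{$\begin{array}{rclrcl}
\alpha_k&=&\|T_N^*r_k\|^2/\|TT_N^*w_k\|^2,\quad & x_{k+1}&=&x_k+\alpha_kT_N^*w_k,\\[1mm]
r_{k+1}&=&y^\delta-Tx_{k+1}, & \beta_k&=&\|T_N^*r_{k+1}\|^2/\|T_N^*r_k\|^2,\\[1mm]
w_{k+1}&=&r_{k+1}+\beta_kw_k. &&&
\end{array}$}
$$
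If $T_N^*r_k=0$ we speak of a breakdown; then $x_k$ minimizes the residual over
$X_N$. We use the standard fact \cite{Han95} that $x_k$ minimizes the residual over
$z+\operatorname{span}\{(T_N^*T_N)^iT_N^*r_0:0\le i<k\}$. It implies that
$r_k\perp r_i-r_k$ for $i\le k$, that is,
\begin{equation}
\label{2.2}
\ip{r_i}{r_k}=\|r_k\|^2\le\|r_i\|^2\qquad(i\le k).
\end{equation}
It also implies $\alpha_k\ge1$, because comparison with $x_k+T_N^*r_k$ gives
$$
\alpha_k\|T_N^*r_k\|^2=\|r_k\|^2-\|r_{k+1}\|^2
\ge\|r_k\|^2-\|r_k-TT_N^*r_k\|^2\ge\|T_N^*r_k\|^2 .
$$

We join the iterates by straight lines. For $t=k+\theta$ with $0<\theta\le1$ let
\begin{equation}
\label{2.3}
v(t)=\sum_{i<k}\alpha_iw_i+\theta\alpha_kw_k,\qquad x(t)=z+T_N^*v(t),\qquad
a(t)=\ip{r_0}{v(t)},
\end{equation}
and let $x(0)=z$, $a(0)=0$. The residual of $x(t)$ is
$r(t)=(1-\theta)r_k+\theta r_{k+1}$. By (\ref{2.2}) its norm is decreasing in $t$,
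and $a(t)$ is increasing. The recursion
$\ip{r_0}{w_{k+1}}=\|r_{k+1}\|^2+\beta_k\ip{r_0}{w_k}$ yields $a(t)$ at no extra
cost.

A {\em run with threshold} $\rho$ follows this path up to the first $t\ge0$ with
$\|r(t)\|\le\rho$. We call $x(t)$ its result and $a(t)$ its {\em weight}. An
{\em integer run} stops at the first integer $t$ with this property.

\begin{algorithm}
\label{alg2.2}
Let $\tau>1$, $\delta>0$, and let numbers $\ep_N\ge d_N$ with $\ep_N\to0$ be given.
Put $u_0=0$.
\begin{description}
\item[From level $N-1$ to level $N$:] Let $u_N$ be the result of a run at level $N$
with initial guess $u_{N-1}$ and threshold $\tau(\delta+\ep_N)$. If $\tau\ge2$, an
integer run may be used instead.
\item[Termination:] Stop at the first level $L\ge1$ with
$\|y^\delta-Tu_L\|\le\tau^2\delta$.
\end{description}
\end{algorithm}

Although the error may oscillate during a run, it stays below its initial value.

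\begin{proposition}
\label{pr2.3}
Consider CGNE at level $N$ and let $k<t\le k+1$, where $x_{k+1}$ exists. Then
$v(t)=\sum_{i=0}^kc_ir_i$ with $c_i\ge0$, and $c=\sum_ic_i$ satisfies
\begin{equation}
\label{2.4}
t\le c\le\frac{a(t)}{\|r_k\|^2},\qquad \|v(t)\|\le\frac{a(t)}{\|r_k\|},\qquad
\|x(t)-z\|^2\le a(t).
\end{equation}
If $\bar x\in X$ and $\|y^\delta-TP_N\bar x\|\le\gamma$, then
\begin{align}
\|x(t)-\bar x\|^2&\le\|z-\bar x\|^2-\Big(1-\frac{\gamma^2}{\|r(t)\|^2}\Big)a(t)
\qquad\mbox{if }r(t)\ne0,\label{2.5}\\
\|x(t)-\bar x\|^2&\le\|z-\bar x\|^2-\Big(1-\frac{2\gamma}{\|r_k\|}\Big)a(t).\label{2.6}
\end{align}
\end{proposition}

\begin{proof}
Write $v=v(t)$, $r=r(t)$ and $a=a(t)$. Each $w_i$ is the sum of $r_i$ and a
nonnegative combination of earlier residuals, and $\alpha_i\ge1$. This gives the
representation of $v$ and $c\ge t$. From (\ref{2.2}) we get
$$
a=\sum_ic_i\|r_i\|^2\ge c\|r_k\|^2,\qquad
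\|v\|^2=\sum_{i,l}c_ic_l\ip{r_i}{r_l}\le\sum_{i,l}c_ic_l\|r_i\|^2=ca .
$$
Hence $\|v\|\le\sqrt{ca}\le a/\|r_k\|$. For $i\le k$, (\ref{2.2}) and convexity give
$$
\ip{r}{r_i}=(1-\theta)\|r_k\|^2+\theta\|r_{k+1}\|^2\ge\|r\|^2 ,
$$
so that $\ip rv\ge c\|r\|^2$. In particular $\|x(t)-z\|^2=\ip{r_0-r}{v}\le a$, and
(\ref{2.4}) is proved.

With $e=y^\delta-TP_N\bar x$ we have
\begin{align*}
\|z-\bar x\|^2-\|x(t)-\bar x\|^2&=\ip{2\bar x-z-x(t)}{T_N^*v}=\ip{r_0+r-2e}{v}\\
&\ge a+c\|r\|^2-2\gamma\sqrt{ca}.
\end{align*}
Now (\ref{2.5}) follows from $2\gamma\sqrt{ca}\le c\|r\|^2+\gamma^2a/\|r\|^2$, and
(\ref{2.6}) follows from $\sqrt{ca}\le a/\|r_k\|$.
\end{proof}

\begin{corollary}
\label{co2.4}
Let $\|y^\delta-TP_N\bar x\|\le\gamma<\rho$. Then a run at level $N$ with threshold
$\rho$ ends after finitely many steps without a premature breakdown, and its result
is at least as close to $\bar x$ as its initial guess. The same holds for an integer
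run if in addition $\rho\ge2\gamma$.
\end{corollary}

\begin{proof}
A breakdown at $x_k$ implies $\|r_k\|\le\gamma$. As long as $\|r(t)\|\ge\rho$,
(\ref{2.4}) and (\ref{2.5}) give $(\rho^2-\gamma^2)t\le\|z-\bar x\|^2$. So the run
ends. The remaining claims follow from (\ref{2.5}) and (\ref{2.6}), respectively.
\end{proof}

Both constants are sharp, as $X_N=Y=\R$, $T=1$, $z=0$ shows. If $\bar x=0$ and
$y^\delta=\gamma$, any run with threshold below $\gamma$ increases the error. If
$\bar x=(s-1)\gamma$ and $y^\delta=s\gamma$ with $1<s<2$, then $\|r_0\|=s\gamma$, and
the first full step increases the error.

\subsection{Convergence and stability}

\begin{theorem}
\label{th2.5}
Algorithm \ref{alg2.2} stops at the latest at the first level $N\ge1$ with
$\ep_N\le(\tau-1)\delta$. The errors $\|u_N-x_*\|$ are nonincreasing in $N$, and
\begin{equation}
\label{2.7}
\|u_L-x_*\|\le(\tau^2+2)\inf_{N\ge1}\frac{\delta+\ep_N}{\sigma_N}.
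\end{equation}
In particular $u_L\to x_*$ as $\delta\to0$ if $\inf_N\ep_N/\sigma_N=0$.
\end{theorem}

\begin{proof}
Corollary \ref{co2.4} with $\bar x=x_*$ and $\gamma=\delta+\ep_N$ shows that all
runs are finite and that the errors do not increase. If $\ep_N\le(\tau-1)\delta$, the
threshold at level $N$ is at most $\tau^2\delta$, so the algorithm stops. For
$N\le L$ we apply (\ref{2.1}) to $u_N$ and obtain
$$
\|u_L-x_*\|\le\|u_N-x_*\|\le(\tau+2)(\delta+\ep_N)/\sigma_N .
$$
For $N>L$ we apply (\ref{2.1}) to $u_L\in X_N$, whose residual is at most
$\tau^2\delta$.
\end{proof}

Under (H1)--(H3) the choice $\ep_N=d_N$ gives the error bound
$(\tau^2+2)\delta/\sigma_{N_*}$. The case $\tau=2(1+\eta)$ is the stopping rule that
was found to work experimentally in \cite{SS}.

\section{A multi--level algorithm for unknown approximation errors}
\label{sec3}

A {\em profile} is a nonincreasing null sequence $\ep=(\ep_N)_{N\ge0}$ with
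$\ep_0>0$. We associate with it
\begin{align*}
K(\ep)&=\{x\in X:\|Q_Nx\|\le\ep_N\mbox{ for all }N\ge0\},\\
\omega(\delta,\ep)&=\sup\{\|h\|:h\in K(\ep),\ \|Th\|\le\delta\}.
\end{align*}
The set $K(\ep)$ is closed, convex and symmetric, and its elements have norm at most
$\ep_0$. Splitting $h=P_Nh+Q_Nh$ shows that
\begin{equation}
\label{3.1}
\omega(\delta,\ep)\le\inf_{N\ge1}\Big(\ep_N+\frac{\delta+\ep_N}{\sigma_N}\Big).
\end{equation}

The next algorithm differs from Algorithm \ref{alg2.2} in three respects. The
tolerance is halved from stage to stage, fine scale components that are too large
are shrunk, and a profile is abandoned when the accumulated weight shows it to be
wrong.

\begin{algorithm}
\label{alg3.1}
Let $\tau>1$, $\delta\ge0$, and let $\ep^{(1)}\le\ep^{(2)}\le\cdots$ be a finite or
infinite list of profiles, ordered termwise. The profiles are tried in turn until
one is accepted. The trial of a profile $\ep$ starts with
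$$
x=0,\qquad W=0,\qquad B=\ep_0^2/(1-\tau^{-2}),
$$
and passes through stages $n=1,2,\dots$ In stage $n$ let $\rho_n=2^{-n}\ep_0$, and
let $N_n$ be the first level $N$ with $\ep_N\le\rho_n$.
\begin{description}
\item[Step 1 (CGNE):] Replace $x$ by the result of a run at level $N_n$ with initial
guess $x$ and threshold $\tau(\delta+\rho_n)$. Add its weight to $W$.
\item[Step 2 (shrinking):] If $q:=\|Q_Mx\|>\tau\ep_M+(\tau-1)\rho_n$ for some
$M<N_n$, take the first such $M$ and put $\lambda=q-\tau\ep_M$. Replace $x$ by
$x-(\lambda/q)Q_Mx$, add the weight $\lambda q$ to $W$, and return to Step 1.
\item[Step 3 (end of the stage):] Otherwise put $u_n=x$. If
$\rho_n\le(\tau-1)\delta$, accept $\ep$ and return $x^\delta=u_n$. If not, go to
stage $n+1$.
\item[Rejection:] The profile is rejected as soon as $W$, including the weight
$a(t)$ of a run in progress, exceeds $B$, or if CGNE breaks down above the threshold.
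\end{description}
\end{algorithm}

During stage $n$ the iterate stays in $X_{N_n}$, and only $T_{N_n}$, its adjoint and
the projectors are applied. By an {\em operation} we mean a run, or an initial
part of a run, or a shrinking.

\begin{proposition}
\label{pr3.2}
Let $1\le\kappa\le\tau$, $\bar x\in\kappa K(\ep)$ and $T\bar x=y$. If an operation
of weight $a$ in the trial of $\ep$ takes $x$ to $x^+$, then
\begin{equation}
\label{3.2}
\|x^+-\bar x\|^2\le\|x-\bar x\|^2-(1-\kappa^2/\tau^2)\,a .
\end{equation}
\end{proposition}

\begin{proof}
In stage $n$ we have $\|y^\delta-TP_{N_n}\bar x\|\le\kappa(\delta+\rho_n)$, and
$\|r(t)\|\ge\tau(\delta+\rho_n)$ along any run of positive length. So for runs
(\ref{3.2}) follows from (\ref{2.5}). For a shrinking put $s=\kappa/\tau$. Then
\begin{align*}
\|x-\bar x\|^2-\|x^+-\bar x\|^2&=\frac{2\lambda}{q}\ip{Q_Mx}{x-\bar x}-\lambda^2
\ge\lambda(2q-2\kappa\ep_M-\lambda)\\
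&=\lambda\big(q+(1-2s)\tau\ep_M\big)\ge(1-s^2)\lambda q ,
\end{align*}
because $1-2s\ge-s^2$ and $\tau\ep_M\le q$.
\end{proof}

\begin{corollary}
\label{co3.3}
Stage $n$ of any trial contains at most $C_\tau4^n$ CGNE steps and shrinkings, where
$C_\tau$ depends only on $\tau$. If $x_*\in K(\ep)$, then $\ep$ is not rejected.
\end{corollary}

\begin{proof}
By (\ref{2.4}) a run of length $t$ has weight at least $t\rho_n^2$. A shrinking has
weight at least $(\tau-1)\rho_n^2$, since $\ep_M>\rho_n$ for $M<N_n$. The number of
runs exceeds the number of shrinkings by at most one. As
$B/\rho_n^2=4^n/(1-\tau^{-2})$, the first claim follows.

If $x_*\in K(\ep)$, we sum (\ref{3.2}) with $\kappa=1$ and $\bar x=x_*$. This gives
$(1-\tau^{-2})W\le\|x_*\|^2\le\ep_0^2$ at all times. A premature breakdown is
excluded by Corollary \ref{co2.4}.
\end{proof}

\subsection{Convergence and stability}

We need one estimate that holds whether or not the profile is correct. Let $W_n$
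be the total weight of the operations in stage $n$.

\begin{lemma}
\label{le3.4}
The results of the completed stages of a trial of $\ep$ satisfy $u_n\in\tau^2K(\ep)$
and
\begin{equation}
\label{3.3}
\|y^\delta-Tu_n\|\le\tau(\delta+\rho_n),\qquad
\|Q_Mu_n\|\le\tau\ep_M+(\tau-1)\rho_n\quad(M\ge0).
\end{equation}
Moreover, for $m<l\le p$,
\begin{equation}
\label{3.4}
|\ip{u_l-u_m}{u_l-u_p}|\le2(1+\tau)\sum_{n=m+1}^lW_n .
\end{equation}
\end{lemma}

\begin{proof}
For $M\ge N_n$ we have $Q_Mu_n=0$, and the rest of (\ref{3.3}) is the condition for
reaching Step 3. For $M<N_n$ we have $\rho_n<\ep_M$. Since $2\tau-1\le\tau^2$, it
follows that $u_n\in\tau^2K(\ep)$.

Let $h=u_l-u_p$ and $m<n\le l$. Then $h\in2\tau^2K(\ep)$ and
$\|Th\|\le2\tau(\delta+\rho_n)$, and hence
$$
\|TP_{N_n}h\|\le2\tau(\delta+\rho_n)+2\tau^2\rho_n\le2(1+\tau)\,\tau(\delta+\rho_n).
$$
Consider an operation in stage $n$ with increment $\Delta$ and weight $a$. For a
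run, $\Delta=T_{N_n}^*v$, and $\tau(\delta+\rho_n)\|v\|\le a$ by (\ref{2.4}). Therefore
$|\ip\Delta h|=|\ip{v}{TP_{N_n}h}|\le2(1+\tau)a$. For a shrinking,
$$
|\ip\Delta h|\le\lambda\|Q_Mh\|\le2\tau^2\lambda\ep_M\le2\tau\lambda q=2\tau a .
$$
The increments of the stages $m+1,\dots,l$ add up to $u_l-u_m$.
\end{proof}

\begin{theorem}
\label{th3.5}
Let Assumption \ref{ass2.1} hold, and suppose that $x_*\in K(\ep^{(j)})$ for some
index $j$, which need not be known.
\begin{enumerate}
\item[(a)] If $\delta>0$, Algorithm \ref{alg3.1} accepts a profile $\ep^{(i)}$ with
$i\le j$ after finitely many steps, and
\begin{equation}
\label{3.5}
\|x^\delta-x_*\|\le(1+\tau^2)\,\omega(\delta,\ep^{(j)}).
\end{equation}
Every map from $Y$ to $X$ has worst--case error at least $\omega(\delta,\ep^{(j)})$
over all $x_*\in K(\ep^{(j)})$ and all data of noise level $\delta$.
\item[(b)] Let the list be fixed, let $0<\delta_\nu\to0$ and
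$\|y^{\delta_\nu}-y\|\le\delta_\nu$. Then there is a subsequence along which the same
profile $\ep^{(i)}$ is accepted and $x^{\delta_\nu}$ converges in norm to a solution
$\bar x\in\tau K(\ep^{(i)})$ of $Tx=y$. Consequently
$$
\operatorname{dist}\big(x^\delta,\{x\in\tau K(\ep^{(j)}):Tx=y\}\big)\to0
\qquad(\delta\to0),
$$
and $x^\delta\to x_*$ if $x_*$ is the only solution in $\tau K(\ep^{(j)})$.
\item[(c)] If $\delta=0$, the trial of some $\ep^{(i)}$ with $i\le j$ does not end, and
its stage results converge in norm to a solution $\bar x\in\tau K(\ep^{(i)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Corollary \ref{co3.3} every trial is finite, and the $j$--th trial accepts if
it is reached. By Lemma \ref{le3.4}, $x^\delta\in\tau^2K(\ep^{(j)})$ and
$\|y^\delta-Tx^\delta\|\le\tau^2\delta$. Thus $h=(x^\delta-x_*)/(1+\tau^2)$ lies in
$K(\ep^{(j)})$ and satisfies $\|Th\|\le\delta$. This proves (\ref{3.5}). Conversely,
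for any $h$ with these two properties the data $0$ are admissible for both $h$ and
$-h$, so every method makes an error of at least $\|h\|$ for one of them.

(b) After passing to a subsequence, the accepted profile $\ep=\ep^{(i)}$ does not
depend on $\nu$. Denote the stage results and stage weights of its trial by
$u_n^\nu$ and $W_n^\nu$. For fixed $n$ they are defined for all large $\nu$.

We first claim that $(u_n^\nu)_\nu$ is relatively compact for each $n$. By Corollary
\ref{co3.3} the first $n$ stages contain a bounded number of steps. So any
subsequence has a further subsequence along which their pattern is constant: the
order of the runs and shrinkings, the number of steps in each run, and the indices
$M$. By Proposition \ref{pr2.3}, each iterate of a run, and its result, has the form
$z+T_N^*\sum_lc_lr_l$, where the $r_l$ are residuals of earlier iterates and
$0\le c_l\le B/\rho_n^2$. A shrinking has the form $x-sQ_Mx$ with $0\le s\le1$. We
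may assume that these finitely many scalars converge. Since $y^{\delta_\nu}\to y$,
induction over the steps shows that all iterates converge in norm. This proves the
claim.

By a diagonal argument we may now assume that $u_n^\nu\to u_n$ and $W_n^\nu\to W_n$
for every $n$. The limits satisfy $\sum_nW_n\le B$, (\ref{3.4}), and (\ref{3.3}) with
$\delta=0$ and $y^\delta=y$. In particular $(u_n)$ is bounded. Let $\bar x$ be the
weak limit of a subsequence $(u_n)_{n\in\Lambda}$. Then (\ref{3.3}) gives $T\bar x=y$
and $\bar x\in\tau K(\ep)$. Letting $p\to\infty$ in $\Lambda$ in (\ref{3.4}), we
obtain for $m<l$
$$
\|u_l-\bar x\|^2\le\ip{u_m-\bar x}{u_l-\bar x}+2(1+\tau)\sum_{n>m}W_n .
$$
Let first $l\to\infty$ in $\Lambda$ and then $m\to\infty$. It follows that
$\inf_n\|u_n-\bar x\|=0$.

Finally we apply Proposition \ref{pr3.2} to $\bar x$ with $\kappa=\tau$. It shows that
no operation increases the distance to $\bar x$. Hence for each $n$
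$$
\limsup_{\nu\to\infty}\|x^{\delta_\nu}-\bar x\|
\le\lim_{\nu\to\infty}\|u_n^\nu-\bar x\|=\|u_n-\bar x\| ,
$$
and so $x^{\delta_\nu}\to\bar x$. The last assertions follow because the sequence of
data was arbitrary.

(c) For $\delta=0$ no profile is accepted. By Corollary \ref{co3.3} there is a first
index $i\le j$ that is never rejected, and its trial completes every stage. As in
(b) we find a solution $\bar x\in\tau K(\ep^{(i)})$ with $\inf_n\|u_n-\bar x\|=0$, and
$\|u_n-\bar x\|$ is nonincreasing.
\end{proof}

If (H1) holds and $x_*\neq0$, the single profile $\ep_N=d_N$ can be used. Theorem
\ref{th3.5} then gives convergence and stability without (H2) and (H3). If only
$d_N=O(\ep_N)$ is known for some profile $\ep$, one takes $\ep^{(j)}=2^j\ep$.

We now keep (H2) and dispense with (H1). For $0<R_1\le R_2\le\cdots$ let
\begin{equation}
\label{3.6}
\ep^{(j)}_N=R_j\quad(N<j),\qquad\ep_N^{(j)}=0\quad(N\ge j).
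\end{equation}
Then $K(\ep^{(j)})$ is the ball of radius $R_j$ in $X_j$. The $j$--th trial takes
place in $X_j$, so the accepted index is the terminal level.

\begin{corollary}
\label{co3.6}
Let $N_*\ge1$ be the first level at which $Tx=y$ has a solution, and let
$x_*\in X_{N_*}$. Apply Algorithm \ref{alg3.1} with the profiles (\ref{3.6}).
\begin{enumerate}
\item[(a)] Let $R_j=j$. Then the distance of $x^\delta$ from the solution set tends
to $0$ as $\delta\to0$. If every $T_N$ is injective, then $x^\delta\to x_*$.
\item[(b)] Let $R_j=R\ge\|x_*\|$. Then the terminal level is at most $N_*$, and it
equals $N_*$ for small $\delta$. If $T_{N_*}$ is injective, then $x^\delta\to x_*$.
\item[(c)] Let $R_j=1/\delta$ and $\sigma_{N_*}>0$. If $\delta\|x_*\|\le1$, then the
terminal level is at most $N_*$ and
$$
\|x^\delta-x_*\|\le(1+\tau^2)\,\delta/\sigma_{N_*}.
$$
For small $\delta$ the terminal level equals $N_*$. No method has a worst--case error
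below $\delta/\sigma_{N_*}$ on $X_{N_*}$, even if $N_*$ is known.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem \ref{th3.5}(b) with $j\ge\max\{N_*,\|x_*\|\}$.

(b) Apply Theorem \ref{th3.5} with $j=N_*$. If a level $i<N_*$ were accepted along a
null sequence of noise levels, its part (b) would produce a solution in $X_i$.

(c) Theorem \ref{th3.5}(a) applies with $j=N_*$ for each fixed $\delta$, and
$\omega(\delta,\ep^{(N_*)})\le\delta/\sigma_{N_*}$. If $N_*>1$, acceptance of a lower
level implies $\operatorname{dist}(y,TX_{N_*-1})\le(1+\tau^2)\delta$. This fails for
small $\delta$, because $TX_{N_*-1}$ is closed and does not contain $y$. The lower
bound follows by considering $\pm h$ with $h\in X_{N_*}$ and $\|Th\|\le\delta$.
\end{proof}

\begin{remark}
{\rm The profiles must be ordered if (\ref{3.5}) is to hold for all of them. Let
$X=X_2=\R^2$, $X_1=\R e_1$, and $T(\xi_1,\xi_2)=(s\xi_1+\xi_2)/2$ with $0<s<1$. The
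vectors $e_1$ and $se_2$ have the same data and are at distance at least $1$. They
lie in $K(\ep)$ for $\ep=(1,0,0,\dots)$ and $\ep=(s,s,0,\dots)$, respectively, and
$\omega(s^2,\ep)\le2s$ in both cases. So no method satisfies (\ref{3.5}) for both
profiles with a constant independent of $s$.}
\end{remark}

\begin{remark}
{\rm By Corollary \ref{co3.3} a trial takes $O(1+\ep_0^2/\delta^2)$ steps. We do not
claim that this bound is optimal. Nor do we claim norm convergence for Algorithm
\ref{alg2.2} beyond the case covered by Theorem \ref{th2.5}.}
\end{remark}

\section{A multi--level algorithm for injective operators}
\label{sec4}

Suppose that $T$ is injective and that $T$ and $T^*$ can be applied on the whole
spaces. Then one can compute $\tilde x^\delta\in X$ with
\begin{equation}
\label{4.1}
\|y^\delta-T\tilde x^\delta\|<\tau\delta,\qquad\tilde x^\delta\to x_*\quad(\delta\to0),
\end{equation}
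without any information on $x_*$. For instance, use Corollary \ref{co3.6}(a) for the
scale with $X_1=X$, with $\tau^{1/3}$ in place of $\tau$. This element does not
reveal the level of $x_*$, and no rate is guaranteed for it. A pass through the
levels recovers the level when there is one, and preserves convergence when there is
none.

\begin{algorithm}
\label{alg4.1}
Let $\tau>1$, $\delta>0$, and fix any null sequence of numbers $b_N>0$. For
$N=1,2,\dots$ start a run at level $N$ with initial guess $P_N\tilde x^\delta$ and
threshold $\tau\delta$. Pass to the next level if $a(t)$ exceeds $b_N^2$ or CGNE
breaks down above the threshold. Otherwise return the result $x^\delta$ and the level
$L=N$.
\end{algorithm}

\begin{theorem}
\label{th4.2}
Let $T$ be injective and let (\ref{4.1}) hold. Then Algorithm \ref{alg4.1} stops after
finitely many steps, and $x^\delta\to x_*$ as $\delta\to0$ for every $x_*\in X$. If
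$x_*$ lies in no $X_N$, then $L\to\infty$. If $N_*\ge1$ is the first level containing
$x_*$, then for small $\delta$
$$
L=N_*,\qquad
\|x^\delta-x_*\|\le\min\big\{\|\tilde x^\delta-x_*\|,\ (1+\tau)\delta/\sigma_{N_*}\big\}.
$$
\end{theorem}

\begin{proof}
Each run is finite because $a(t)\ge t\tau^2\delta^2$. By (\ref{4.1}), the initial guess
meets the threshold when $N$ is large. So the algorithm stops, and by (\ref{2.4})
\begin{equation}
\label{4.2}
\|x^\delta-x_*\|\le b_L+\|\tilde x^\delta-x_*\|+d_L .
\end{equation}
Suppose that $L=N$ along a null sequence of noise levels. By (\ref{4.2}) the results
have a weak cluster point in $X_N$. It solves $Tx=y$, and therefore $x_*\in X_N$.
If $x_*$ lies in no $X_N$, this shows that $L\to\infty$, and (\ref{4.2}) gives
convergence.

In the other case it shows that $L\ge N_*$ for small $\delta$. At level $N_*$ there is
no premature breakdown, and (\ref{2.5}) with $\gamma=\delta$ yields
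$$
\|x(t)-x_*\|^2+(1-\tau^{-2})a(t)\le\|P_{N_*}\tilde x^\delta-x_*\|^2
\le\|\tilde x^\delta-x_*\|^2
$$
along the run. For small $\delta$ this implies $a(t)\le b_{N_*}^2$, so $L=N_*$. The
error bound follows from the last display and (\ref{2.1}).
\end{proof}

A related result is due to Flemming and Gerth \cite{FG18}: for injective,
weak$^*$--to--weak continuous operators, $\ell^1$--regularization converges on
$\ell^1$, with rate $O(\delta)$ for finitely supported solutions. Theorem \ref{th4.2}
covers the whole Hilbert space and levels of infinite dimension.

Injectivity on each single level is not enough. If $T$ has a null space, then some
restriction on $x_*$, such as the one in Theorem \ref{th3.5}, is unavoidable for any
method that recovers the elements of all levels.

\begin{theorem}
\label{th4.3}
Suppose that $T$ is not injective. Let ${\cal R}_\delta:Y\to X$, $\delta>0$, be
arbitrary maps such that ${\cal R}_\delta(Tz)\to z$ as $\delta\to0$ for every
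$z\in\bigcup_NX_N$. Then for all $x_*\in X$ outside a set of first category
$$
\limsup_{\delta\to0}\ \sup\{\|{\cal R}_\delta(y^\delta)\|:\|y^\delta-Tx_*\|\le\delta\}=\infty .
$$
\end{theorem}

\begin{proof}
Let $E_n$ be the set of all $x\in X$ such that $\|{\cal R}_\delta(y')\|\le n$ whenever
$0<\delta\le1/n$ and $\|y'-Tx\|\le\delta$. It suffices to show that $E_n$ is nowhere
dense. The interior $U$ of its closure is invariant under translations by the null
space of $T$. If $U$ is nonempty, it is therefore unbounded and contains some
$z\in\bigcup_NX_N$ with $\|z\|>n$. For each $\delta\le1/n$ there is an $x\in E_n$ with
$\|Tz-Tx\|\le\delta$, so $\|{\cal R}_\delta(Tz)\|\le n$. This contradicts
${\cal R}_\delta(Tz)\to z$.
\end{proof}

\section{Moment problems and signals of unknown bandwidth}
\label{sec5}

In (\ref{1.1}) take $Y=\ell^2(I)$. Then $\|T\|\le1$ means that $\{g_j\}$ is a Bessel
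sequence with bound $1$, and $\sigma_N^2$ is the optimal lower frame bound of
$\{P_Ng_j\}$ in $X_N$. The operator $T_N$ is injective precisely when this family is
complete in $X_N$. Thus the frame property, which is assumed in \cite{SS}, is not
needed for convergence in Corollary \ref{co3.6}(a) and (b). Completeness suffices.

We give two examples. In both, $X=H^1(\R)$ and $X_N$ consists of the functions
whose Fourier transform is supported in $[-N,N]$. The projector $P_N$ is the
frequency cut--off. The bandwidth of a band--limited signal means the first level
$N_*\ge1$ that contains it.

\medskip
(i) {\em Samples with bounded gaps.} Let $(t_j)_{j\in\mathbb Z}$ be strictly
increasing, with $t_j\to\pm\infty$ as $j\to\pm\infty$ and $t_{j+1}-t_j\le\Gamma$. Use
the weights $\ell_j=(t_{j+1}-t_{j-1})/2$ and put $Tx=\{\sqrt{\ell_j}\,x(t_j)\}$. We
follow Gr\"ochenig \cite{Gro92}. Wirtinger's inequality, applied between each $t_j$
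and the two neighbouring midpoints, gives
$$
\big|\,\|Tx\|-\|x\|_{L^2}\big|\le\frac\Gamma\pi\|x'\|_{L^2}.
$$
With the norm $\|x\|^2=2\|x\|_{L^2}^2+2(\Gamma/\pi)^2\|x'\|_{L^2}^2$ we therefore have
$\|T\|\le1$. On $X_N$ we have $\|x'\|_{L^2}\le N\|x\|_{L^2}$, and hence
$\sigma_N\ge(1-\Gamma N/\pi)/2$ for $N<\pi/\Gamma$.

Let $x_*$ have unknown bandwidth $N_*<\pi/\Gamma$. By Corollary \ref{co3.6}(c),
Algorithm \ref{alg3.1} finds $N_*$ for small $\delta$, and
$$
\|x^\delta-x_*\|\le\frac{2(1+\tau^2)\,\delta}{1-\Gamma N_*/\pi}
\qquad\mbox{whenever }\delta\|x_*\|\le1 .
$$
The estimation of $d_N$, which is done heuristically in \cite[Section 5]{SS}, is no
longer required.

\medskip
(ii) {\em Samples in a bounded interval.} Let $t_1,t_2,\ldots\in[0,1]$ be distinct, let
$\ell_j>0$ with $\sum_j\ell_j\le1$, and put $Tx=\{\sqrt{\ell_j}\,x(t_j)\}$. With the
usual norm of $H^1(\R)$ we have $\|T\|\le1$. Every $T_N$ is injective, since
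band--limited functions are entire. On the other hand $T$ is compact and $X_N$ has
infinite dimension for $N\ge1$, so $\sigma_N=0$ and (H3) fails on all these levels.

Nevertheless, Corollary \ref{co3.6}(a) gives $x^\delta\to x_*$ in $H^1(\R)$ for every
band--limited $x_*$, with no knowledge of its bandwidth or its norm. If a bound for
the norm is known, Corollary \ref{co3.6}(b) also yields the bandwidth for small
$\delta$. Since $T$ is not injective on $H^1(\R)$, Theorem \ref{th4.3} shows that no
method which recovers all band--limited signals can remain bounded for all
$x_*\in H^1(\R)$.

\end{document}
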